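# Hazard regression under the optimal stability condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study projection estimation of a hazard rate from right-censored data, on a domain which need not be compact. Brunel and Comte bounded the integrated risk of a trimmed least-squares estimator by essentially the squared bias, plus eight times a trace term, plus a remainder. They require the inverse Gram matrix to have norm at most a small multiple of $n/\log n$. We modify the estimator and show that a norm at most $n/(\gamma\log\log n)$ suffices, for any $\gamma>1$. The risk is then at most $1+o(1)$ times the sum of the squared bias and the trace term, with no remainder and no boundedness assumption. The threshold is exact: for $\gamma<1$, the best factor that any estimator can guarantee is $(\log n)^{1-\gamma+o(1)}$. We also give a bound which needs no stability condition.

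**Keywords.** Hazard rate. Least squares. Minimax lower bound. Projection estimator. Stability condition.

## 1. Introduction

We observe

$$Z_i=X_i\wedge C_i,\qquad \delta_i=\mathbf 1_{\{X_i\le C_i\}},\qquad i=1,\dots,n. \tag{1}$$

The lifetimes $X_i\ge0$ are i.i.d. with density $f$ and survival function $S$. The censoring times $C_i\ge 0$ are i.i.d., independent of the lifetimes, with arbitrary survival function $S_C$. Thus $Z_1$ has survival function $S_Z=SS_C$. The aim is to estimate $\lambda_A=\lambda\mathbf 1_A$, where $\lambda=f/S$ is the hazard rate and $A\subseteq\mathbb R^+$.

On a compact domain, projection methods were developed by Brunel and Comte (2005) and Reynaud-Bouret (2006). The least-squares contrast used below was studied by Plancade (2011) and Comte *et al.* (2011), with $S_Z$ bounded away from zero. For recent kernel methods, with integrated bounds on compact sets, see Breuil and Kaakaï (2025).

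The closest result is due to Brunel and Comte (2021), who allow non compact domains. Following Cohen *et al.* (2013), they replace the lower bound on $S_Z$ by a *stability condition* on the $S_Z$-weighted Gram matrix $\Psi_{m,Z}$ of an orthonormal system $\varphi_0,\dots,\varphi_{m-1}$. They assume

$$\|\Psi_{m,Z}^{-1}\|_{\rm op}\le\frac{\mathfrak c}{2}\frac n{\log n},\quad \mathfrak c=\frac{3\log(3/2)-1}{10},\qquad L(m):=\sup_{x}\sum_{j<m}\varphi_j^2(x)\le n. \tag{2}$$

Their estimator $\tilde\lambda_m$ is the least-squares estimator, set to zero when the empirical Gram matrix is ill-conditioned. Their Proposition 2.2 states that

$$\mathbb E\|\tilde\lambda_m-\lambda_A\|_{S_Z}^2\le\Big(1+\frac{8\mathfrak c}{\log n}\Big)B_m+8\,\frac{V_m}n+\frac{\mathcal C_2}n. \tag{3}$$

Here $B_m$ is the squared bias and $V_m$ is a trace, both defined in (7) below. Their proof gives a constant $\mathcal C_2$ depending only on $\|\lambda_A\|_{S_Z}$.

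In this work we determine how much stability a bound of this kind requires. We construct an estimator with risk at most $(1+o(1))(B_m+V_m/n)$, uniformly over all systems and laws such that

$$\|\Psi_{m,Z}^{-1}\|_{\rm op}\le \frac{n}{\gamma\log\log n},\qquad\gamma>1.$$

The leading constant 1 cannot be lowered. For $\gamma<1$, we prove that no estimator satisfies a bound of the form (3), whatever the constants. Logarithmic oversampling can be avoided in least-squares approximation by designing the sample points, see Chkifa and Dolbeault (2023). Here the design is imposed, and an iterated logarithm remains.

Several ideas are borrowed. Adding the prediction point to the Gram matrix is the principle of the forecaster of Vovk (2001) and Azoury and Warmuth (2001). See Forster and Warmuth (2002) and Mourtada *et al.* (2021) for related estimators in distribution-free regression. Identity (18) below is a continuous-time form of the potential argument for that forecaster. Ratios between empirical and true distribution functions are classical, see Wellner (1978), and we prove the weighted bounds that we need. The moment computations (14) are those of Brunel and Comte (2021).

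Section 2 defines the estimator and states the upper and lower bounds, followed by examples. Section 3 contains concluding remarks, and the proofs are gathered in Section 4.

## 2. Hazard rate estimation from right-censored data

Let $Y(x)=\sum_{i=1}^n\mathbf 1_{\{Z_i>x\}}$ be the number of individuals at risk, and set

$$\|u\|^2=\int u^2,\qquad \|u\|_{S_Z}^2=\int u^2S_Z,\qquad \|u\|_n^2=\frac1n\int u^2Y.$$

Integrals are over $\mathbb R^+$ with respect to Lebesgue measure, unless otherwise specified. We write $|v|$ for the Euclidean norm, $|v|_G^2=v^\top Gv$, and $\preceq$ for the order on symmetric matrices. A singular matrix has $\|G^{-1}\|_{\rm op}=+\infty$. The letter $\mathcal C$ denotes a numerical constant which may change from line to line.

### 2.1. Definition of the estimator

Let $\varphi=(\varphi_0,\dots,\varphi_{m-1})^\top$ be an orthonormal system of $\mathbb L^2(A,dx)$, extended by zero outside $A$, and let $S_m$ be its span. Define

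$$\Psi_{m,Z}=\int\varphi\varphi^\top S_Z,\qquad \widehat\Psi_{m,Z}=\frac1n\int\varphi\varphi^\top Y,\qquad \Psi_{m,\lambda S_Z}=\int\varphi\varphi^\top\lambda S_Z.$$

Let $n\ge3$ and $\ell=2\log n$. Set $\tau=\max_iZ_i$, $N=\sum_i\delta_i\varphi(Z_i)$, and

$$H(z)=\int_0^z\varphi\varphi^\top\,(Y\vee1),\qquad \hat z=\min\{z\ge\tau:\ H(z)\succeq \ell^{-1}\mathrm{Id}\}. \tag{4}$$

We have $H(\tau)=n\widehat\Psi_{m,Z}$. For $z>\tau$, $H(z)$ is the Gram matrix obtained by keeping one fictitious individual at risk from $\tau$ to $z$. As $H$ is continuous and $H(\infty)\succeq\mathrm{Id}$, the horizon $\hat z$ is finite. The estimator is

$$\lambda_m^\star(x)=\begin{cases}\varphi(x)^\top H(\tau)^{-1}N&\text{if }\|\widehat\Psi_{m,Z}^{-1}\|_{\rm op}\le n,\\[2pt] \varphi(x)^\top H(x\vee\hat z)^{-1}N&\text{otherwise.}\end{cases} \tag{5}$$

The first line is the minimizer over $S_m$ of $\|t\|_n^2-(2/n)\sum_i\delta_it(Z_i)$. So $\lambda_m^\star=\tilde\lambda_m$ whenever $\tilde\lambda_m$ is not trimmed. In the second line the matrix depends on $x$, and $\lambda^\star_m$ need not belong to $S_m$.

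### 2.2. Bounds for the integrated and empirical risks

Throughout, we assume

$$\int_A\lambda^2S_Z<+\infty, \tag{6}$$

which gives the risk a meaning. We also take $\Psi_{m,\lambda S_Z}$ finite, since otherwise the variance terms are infinite and there is nothing to prove. Set

$$B_m=\inf_{t\in S_m}\|t-\lambda_A\|_{S_Z}^2,\qquad V_m=\mathrm{Tr}\big(\Psi_{m,Z}^{-1}\Psi_{m,\lambda S_Z}\big). \tag{7}$$

**Theorem 2.1.** *Let $n\ge3$. Assume (6) and, for some real number $k\ge2$,*

$$\|\Psi_{m,Z}^{-1}\|_{\rm op}\le n/k. \tag{8}$$

*Let $\varepsilon_{n,k}=\sqrt{(\log k)/k}+k^4e^{-k}\log n$. Then*

$$\mathbb E\|\lambda_m^\star-\lambda_A\|_{S_Z}^2\le B_m+(1+\mathcal C\varepsilon_{n,k})\Big(\sqrt{V_m/n}+\sqrt{B_m/k}\Big)^2. \tag{9}$$

*In particular,*

$$\mathbb E\|\lambda_m^\star-\lambda_A\|_{S_Z}^2\le(1+\mathcal C\varepsilon_{n,k})\Big(B_m+\frac{V_m}n\Big). \tag{10}$$

*Both bounds also hold for $\mathbb E\|\lambda_m^\star-\lambda_A\|_n^2$.*

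The estimator does not depend on $k$, and no condition is imposed on $L(m)$. We have $\varepsilon_{n,k}\to0$ as soon as $k\ge\gamma\log\log n$ for a fixed $\gamma>1$.

Under (2), we may take $k=2\log n/\mathfrak c$. The right-hand side of (9) is then at most

$$\Big(1+(1+o(1))\frac{\mathfrak c}{\log n}\Big)B_m+(2+o(1))\frac{V_m}{n}.$$

So, for $n$ larger than a numerical constant, (9) improves each of the three terms of (3).

**Remark 2.1.** The trimming has to be abandoned. Take the two-bin histogram on $A=[0,2)$ and $\lambda_A=\mathbf 1_{[0,1)}$. Let $C_1=2$ with probability $ek/n$, and $C_1=1$ otherwise. Then (8) holds, $B_2=0$ and $V_2=1$. But $\widehat\Psi_{2,Z}$ is singular with probability $(1-k/n)^n$. An estimator which vanishes on this event has risk $O(1/n)$ only if $k\ge(1-o(1))\log n$.

### 2.3. Optimality of the stability condition

The factor $e^{-k}\log n$ in $\varepsilon_{n,k}$ is unavoidable. This remains true if a remainder of order $1/n$ is allowed and the condition $L(m)\le n$ is kept.

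**Theorem 2.2.** *There are numerical constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $2\le k\le(\log n)/36$. There exist an orthonormal system with $m=2$ and $L(2)\le n$, and two laws $\mathbb P_0,\mathbb P_1$ of $(X_1,C_1)$, each satisfying (8), $B_2=0$ and $\|\lambda_A\|_{S_Z}\le1$, such that every estimator $\hat\lambda$ satisfies*

$$\mathbb E\|\hat\lambda-\lambda_A\|_{S_Z}^2\ge c\,\frac{e^{-k}\log n}{k}\cdot\frac{V_2+1}{n} \tag{11}$$

*under at least one of the two laws.*

To combine the two theorems, consider the best possible factor

$$\mathfrak C_n(k)=\sup_{A,m,\varphi}\ \inf_{\hat\lambda}\ \sup_{\mathbb P}\ \frac{\mathbb E\|\hat\lambda-\lambda_A\|^2_{S_Z}}{B_m+V_m/n}.$$

The infimum is over all estimators. The last supremum is over the laws satisfying (6), (8) and $0<B_m+V_m/n<\infty$.

**Corollary 2.1.** *As $n\to\infty$,*

$$\mathfrak C_n(\gamma\log\log n)=\begin{cases}1+o(1)&\text{if }\gamma>1,\\ (\log n)^{1-\gamma+o(1)}&\text{if }0<\gamma<1.\end{cases}$$

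*For fixed $k\ge2$, $\mathfrak C_n(k)$ is of exact order $\log n$.*

The mechanism is as follows. With probability about $e^{-k}$, no individual reaches the region which makes $\Psi_{m,Z}$ invertible. On this event, the data cannot safely exclude that $nS_Z$ is of order $\log n$ just after the last observation. This uncertainty costs a factor of about $\log n$, and the two effects balance at $k=\log\log n$.

### 2.4. Cases of compact and non compact $A$

Suppose that $S_Z\ge S_0>0$ on $A$, as is usual for compact $A$. Then (8) holds with $k=nS_0$. The factor in (10) is $1+O(\sqrt{\log n/n})$, uniformly over all dimensions, systems and hazard rates.

For non compact $A$, $\|\Psi_{m,Z}^{-1}\|_{\rm op}$ may grow very fast with $m$. The same estimator then satisfies a bound of ridge type.

**Proposition 2.1.** *Let $n\ge3$ and assume (6). For every $m$, whether or not $\Psi_{m,Z}$ is invertible,*

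$$\mathbb E\|\lambda_m^\star-\lambda_A\|_{S_Z}^2\le\mathcal C\inf_{t\in S_m}\Big\{\|t-\lambda_A\|_{S_Z}^2+\frac{\|t\|^2}n\Big\}+\mathcal C\,\frac{\log n}n\,\mathrm{Tr}\Big[\big(\Psi_{m,Z}+\tfrac1n\mathrm{Id}\big)^{-1}\Psi_{m,\lambda S_Z}\Big].$$

For example, take $\lambda\equiv\beta>0$, any censoring, and the Laguerre basis, so that $S_m=\{P(x)e^{-x}:\deg P<m\}$. The trace is at most $\beta m$. The function $t(x)=\beta e^{-x}\sum_{j<m}x^j/j!$ equals $\beta\,\mathbb P(G>x)$, where $G$ has the Gamma$(m,1)$ law. Hence

$$\|t\|^2\le\beta^2m,\qquad \|t-\lambda\|_{S_Z}^2\le\beta^2\int\mathbb P(G\le x)e^{-\beta x}dx=\beta(1+\beta)^{-m}.$$

For $m=\lceil\log n/\log(1+\beta)\rceil$, the risk is therefore $O(\log^2n/n)$. This dimension is excluded by (2). Indeed, the test function $x^{m-1}e^{-x}$ gives $\|\Psi_{m,Z}^{-1}\|_{\rm op}\ge(1+\beta/2)^{2m-1}$, which grows faster than $n$.

## 3. Concluding remarks

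The squared bias plus the trace term can be attained with leading constant one up to the stability level $n/\log\log n$, and not beyond. The transition is located at $k=\log\log n+O(\log\log\log n)$. The exact power of $k$, between $k^{-1}$ in Theorem 2.2 and $k^4$ in Theorem 2.1, remains open. The numerical constants have not been optimized.

The lower bound is a worst-case statement. Its system and laws depend on $n$, and one of the hazard rates has a peak of height $\sqrt n$. Weaker conditions may suffice for a particular basis or a smaller class of hazard rates. We do not address the data-driven choice of $m$.

## 4. Proofs

In Sections 4.1 to 4.5, we write $\lambda$ for $\lambda_A$ and set

$$y=nS_Z,\qquad\Sigma=n\Psi_{m,Z},\qquad\Gamma=n\Psi_{m,\lambda S_Z},\qquad H_0=H(\hat z),\qquad R=1\vee\sup_{x\ge0}\frac{y(x)}{Y(x)\vee1}.$$

Condition (8) reads $\Sigma\succeq k\,\mathrm{Id}$, and $V_m=\mathrm{Tr}(\Sigma^{-1}\Gamma)$. The first case of (5) is the event $\Lambda=\{H(\tau)\succeq\mathrm{Id}\}$, on which $\hat z=\tau$. Since $y\le R(Y+1)$,

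$$\Sigma\preceq R\,(H(\tau)+\mathrm{Id}). \tag{12}$$

For $u$ vanishing outside $A$, we have $\mathbb E[\delta_1u(Z_1)]=\int u\lambda S_Z$. In particular, the law $P_Z$ of $Z_1$ satisfies $nP_Z(dx)\ge\lambda(x)y(x)dx$.

Given $t=a^\top\varphi\in S_m$, let $g=\lambda-t$ and

$$M=N-\int\varphi\lambda Y,\qquad D=\int\varphi gY,\qquad T=\int_\tau^{\hat z}\varphi t,\qquad U=N-H_0a=M+D-T. \tag{13}$$

The vector $M$ is the sum of the i.i.d. terms $\delta_i\varphi(Z_i)-\int_0^{Z_i}\varphi\lambda$. By the isometry for counting process martingales, these are centered with covariance $\Psi_{m,\lambda S_Z}$; see also equations (20)–(21) of Brunel and Comte (2021). Thus $\mathbb E[MM^\top]=\Gamma$.

### 4.1. Proof of Theorem 2.1

Set $\sigma=\sqrt{V_m}+\sqrt{nB_m/k}$. The proof relies on three lemmas. The first two are pathwise.

**Lemma 4.1.** *For every $t\in S_m$, almost surely,*

$$n\|\lambda_m^\star-\lambda\|_{S_Z}^2\le2n\|g\|_{S_Z}^2+4R\,|U|_{H_0^{-1}}^2+\mathrm{Tr}(H_0^{-1}\Gamma),$$

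$$n\|\lambda_m^\star-\lambda\|_n^2\le n\|g\|_n^2+|M-T|^2_{H_0^{-1}}.$$

**Lemma 4.2.** *(a) We have $\Sigma+\mathrm{Id}\preceq3R\ell H_0$. For every $t\in S_m$, $|T|_{H_0^{-1}}\le\|t\|$ and $|D|^2_{H_0^{-1}}\le n\|g\|_n^2$.*

*(b) Assume (8) with $k\ge2$, and let $t$ be the $S_Z$-orthogonal projection of $\lambda$ on $S_m$. Then $\|t\|^2\le n\sigma^2/k$. Moreover, $\Sigma\preceq k^2H_0$ on $\{R\le k-1\}$, and $|T|_{\Sigma^{-1}}\le\sigma$ on $\{R\le\ell\}$.*

The third lemma controls the noise on rare events using second moments only. It keeps the full exponent $e^{-r}$, which gives the exact threshold.

**Lemma 4.3.** *Let $n\ge2$ and $\Xi=\sum_{i=1}^n\xi(Z_i,\delta_i)$, where the summands are centered random vectors and $\mathbb E|\Xi|^2\le1$. Define the measure $\mathbb Q(E)=\mathbb E[(1+|\Xi|^2)\mathbf 1_E]$. For $0<s\le1/4$ and $k>0$, let*

$$\Omega=\{\forall x\ge0,\ Y(x)\ge(1-s)y(x)-sk\}.$$

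*Then, for every $r\ge1$,*

$$\mathbb Q(\Omega^c)\le\mathcal Cs^{-2}e^{-ks^2/4},\qquad \int R^2\mathbf 1_{\{R>r\}}\,d\mathbb Q\le\mathcal Cr^4e^{-r}.$$

**(i) Decomposition of the risk.** Let $t$ be the $S_Z$-orthogonal projection of $\lambda$ on $S_m$, so that $\|g\|_{S_Z}^2=\mathbb E\|g\|_n^2=B_m$. Then $D$ is the sum of the centered i.i.d. vectors $\int_0^{Z_i}\varphi g$. Bessel's inequality gives $|\int_0^{Z_i}\varphi g|^2\le\int_0^{Z_i}g^2$. Therefore

$$\mathbb E|M|^2_{\Sigma^{-1}}=V_m,\qquad\mathbb E|D|_{\Sigma^{-1}}^2\le nB_m/k. \tag{14}$$

By Minkowski's inequality, $\zeta=|M|_{\Sigma^{-1}}+|D|_{\Sigma^{-1}}$ satisfies $\mathbb E\zeta^2\le\sigma^2$.

If $\sigma=0$, then $t=0$ by Lemma 4.2(b). Hence $\|\lambda\|_{S_Z}=0$, $N=0$ a.s., and both risks vanish. Assume now $\sigma>0$. We apply Lemma 4.3 with

$$\Xi=\sigma^{-1}\big(\Sigma^{-1/2}M,\ \Sigma^{-1/2}D\big)\in\mathbb R^{2m},\qquad s=\min\Big(\frac14,\ 5\sqrt{\frac{\log k}k}\Big).$$

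Then $\zeta^2\le2\sigma^2|\Xi|^2$ and $\mathbb Q(\Omega^c)\le\mathcal Ck^{-5}$. Define

$$\mathcal E=n\max\Big(\|\lambda_m^\star-\lambda\|_{S_Z}^2-\|g\|_{S_Z}^2,\ \|\lambda_m^\star-\lambda\|_n^2-\|g\|_n^2\Big).$$

To obtain (9) for both risks, it is enough to prove $\mathbb E[\mathcal E]\le(1+\mathcal C\varepsilon_{n,k})\sigma^2$.

**(ii) Main term.** On $\Omega$,

$$H(\tau)\succeq(1-s)\Sigma-sk\,\mathrm{Id}\succeq(1-2s)\Sigma\succeq\mathrm{Id}.$$

So $\Lambda$ holds, $T=0$, and $\lambda^\star_m-t=\varphi^\top H_0^{-1}(M+D)\in S_m$. By Pythagoras' theorem,

$$n\|\lambda_m^\star-\lambda\|_{S_Z}^2-n\|g\|_{S_Z}^2=|H_0^{-1}(M+D)|_\Sigma^2\le(1-2s)^{-2}\zeta^2.$$

By Lemma 4.1, the corresponding empirical difference is at most $(1-2s)^{-1}\zeta^2$. Since $(1-2s)^{-2}\le1+12s$ on $[0,1/4]$,

$$\mathbb E[\mathcal E\mathbf 1_\Omega]\le(1+12s)\sigma^2. \tag{15}$$

**(iii) Residual term.** Let $\theta=k^2$ if $R\le k-1$, and $\theta=3R\ell$ otherwise. Lemma 4.2 gives $H_0^{-1}\preceq\theta\Sigma^{-1}$. Hence $\mathrm{Tr}(H_0^{-1}\Gamma)\le\theta\sigma^2$, and by the same lemma,

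$$\max\Big(|U|^2_{H_0^{-1}},\ |M-T|^2_{H_0^{-1}}\Big)\le2\theta\zeta^2+2|T|^2_{H_0^{-1}}\le2\theta\zeta^2+2\theta\sigma^2+\frac{2n}k\sigma^2\mathbf 1_{\{R>\ell\}}.$$

We insert these bounds in Lemma 4.1 and use $nB_m\le k\sigma^2$. This gives

$$\mathcal E\le\mathcal C\sigma^2(1+|\Xi|^2)\Big(k^3+\ell R^2\mathbf 1_{\{R>k-1\}}+\frac nkR^2\mathbf 1_{\{R>\ell\}}\Big).$$

As $e^{-\ell}=n^{-2}$, Lemma 4.3 yields

$$\mathbb E[\mathcal E\mathbf 1_{\Omega^c}]\le\mathcal C\sigma^2\Big(k^{-2}+\ell k^4e^{-k}+\frac{\ell^4}{kn}\Big)\le\mathcal C\varepsilon_{n,k}\,\sigma^2. \tag{16}$$

Adding (15) and (16) proves (9). Finally,

$$\Big(\sqrt{V_m/n}+\sqrt{B_m/k}\Big)^2\le\frac{V_m}n+\frac2{\sqrt k}\Big(B_m+\frac{V_m}n\Big),$$

and $k^{-1/2}\le\min(1,2\varepsilon_{n,k})$. This gives (10). □

### 4.2. Proof of Lemma 4.1

Let $h=\lambda_m^\star-t$ and $v=H_0^{-1}U$. In both cases of (5), $h=v^\top\varphi$ on $[0,\hat z]$. As $Y$ vanishes beyond $\tau$ and $H(\tau)\preceq H_0$,

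$$n\|h-g\|_n^2-n\|g\|_n^2\le v^\top H_0v-2v^\top D\le|U-D|^2_{H_0^{-1}}.$$

Since $U-D=M-T$, this is the second inequality.

We turn to the first one. On $\Lambda$, $h=v^\top\varphi$ everywhere, and (12) gives $\Sigma\preceq2RH_0$. So $\int h^2y\le2R|U|^2_{H_0^{-1}}$, and the claim follows from $(h-g)^2\le2h^2+2g^2$.

On $\Lambda^c$, define for $z\ge\hat z$

$$U(z)=N-H(z)a,\qquad Q(z)=U(z)^\top H(z)^{-1}U(z).$$

Then $Q(\hat z)=|U|^2_{H_0^{-1}}=\int_0^{\hat z}h^2\,(Y\vee1)$, and therefore

$$\int_0^{\hat z}(h-g)^2y\le2\int_0^{\hat z}g^2y+2RQ(\hat z). \tag{17}$$

On $(\hat z,\infty)$, we have $h(z)=\varphi(z)^\top H(z)^{-1}U(z)$. The functions $H^{-1}$ and $U(\cdot)$ are bounded and absolutely continuous there, so $h$ is square integrable. Almost everywhere, $H'=\varphi\varphi^\top$ and $U'=-\varphi t$. Hence

$$Q'=-h^2-2ht. \tag{18}$$

Fubini's theorem gives

$$\int_{\hat z}^\infty(h^2+2ht)y=n\int_{(\hat z,\infty)}\big(Q(\hat z)-Q(z)\big)P_Z(dz)\le y(\hat z)Q(\hat z)-\int_{\hat z}^\infty Q\lambda y,$$

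where we used $Q\ge0$ and $nP_Z(dz)\ge\lambda y\,dz$. As $Y(\hat z)=0$, we have $y(\hat z)\le R$.

Now $(h-g)^2=g^2+(h^2+2ht)-2h\lambda$. By the Cauchy–Schwarz inequality,

$$-2h(z)\le Q(z)+|\varphi(z)|^2_{H(z)^{-1}}\le Q(z)+|\varphi(z)|^2_{H_0^{-1}}.$$

The two integrals of $Q\lambda y$ cancel, and we obtain

$$\int_{\hat z}^\infty(h-g)^2y\le\int_{\hat z}^\infty g^2y+RQ(\hat z)+\mathrm{Tr}(H_0^{-1}\Gamma).$$

Adding (17) ends the proof. □

### 4.3. Proof of Lemma 4.2

(a) We have $H(\tau)\preceq H_0$ and $\mathrm{Id}\preceq\ell H_0$. So (12) gives

$$\Sigma+\mathrm{Id}\preceq\big(R+(R+1)\ell\big)H_0\preceq3R\ell H_0.$$

For $u=v^\top\varphi$, we have $|v|_{H_0}^2=\int u^2Y+\int_\tau^{\hat z}u^2$. The Cauchy–Schwarz inequality gives $|v^\top T|\le|v|_{H_0}\|t\|$ and $|v^\top D|\le|v|_{H_0}\sqrt n\|g\|_n$. We conclude by taking the supremum over $|v|_{H_0}=1$.

(b) The coefficients of the projection solve $\Psi_{m,Z}\,a=\mathbb E[\delta_1\varphi(Z_1)]$. By (8) and Jensen's inequality,

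$$\frac kn\|t\|^2\le\|t\|_{S_Z}^2=\big|\mathbb E[\delta_1\varphi(Z_1)]\big|^2_{\Psi_{m,Z}^{-1}}\le V_m\le\sigma^2.$$

If $R\le k-1$, then (12) gives $RH(\tau)\succeq\Sigma-R\,\mathrm{Id}\succeq\Sigma/k$. Hence $\Sigma\preceq k^2H_0$.

Suppose now that $R\le\ell$, and let $z_1=\inf\{x\ge0:y(x)\le1\}$. Then

$$RH(z_1)\succeq\int_0^{z_1}\varphi\varphi^\top y\succeq\Sigma-\mathrm{Id}\succeq\mathrm{Id}.$$

Thus $\hat z\le\tau\vee z_1$. So the interval $(\tau,\hat z)$ is contained in $[0,z_1)$, where $y>1$. For $z<z_1$,

$$\int_0^z\frac\lambda y\le\frac1{nS_C(z)}\int_0^z\frac f{S^2}\le\frac1{y(z)}\le1.$$

Take $u=v^\top\varphi$ with $|v|_\Sigma=1$. Then $\|u\|^2\le1/k$ and $\int u^2\lambda y=v^\top\Gamma v\le V_m$. Since $t=\lambda-g$,

$$|v^\top T|\le\int_0^{z_1}|u|\lambda+\int_0^{z_1}|ug|\le\Big(V_m\int_0^{z_1}\frac\lambda y\Big)^{1/2}+\Big(\frac1k\int g^2y\Big)^{1/2}\le\sigma.$$

Taking the supremum over $v$ gives $|T|_{\Sigma^{-1}}\le\sigma$. □

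### 4.4. Proof of Lemma 4.3

For an integer $j\ge0$ and a real number $\mu>j$, define

$$E(j,\mu)=\{\exists x:\ Y(x)\le j,\ y(x)>\mu\},\qquad I(j,\mu)=\mu-j-j\log\frac\mu j\ \ge\ \frac{(\mu-j)^2}{2\mu}.$$

For $j=0$, we use the conventions $j\log(\mu/j)=0$ and $(\mu/j)^j=1$. We first show that

$$\mathbb Q(E(j,\mu))\le2e^2\big(1+I(j,\mu)\big)e^{-I(j,\mu)}. \tag{19}$$

The event is empty if $\mu\ge n$, so let $p=\mu/n<1$. To allow for atoms, take i.i.d. uniform variables $\eta_i$ on $[0,1]$, independent of the data, and set $W_i=S_Z(Z_i)+\eta_iP_Z(\{Z_i\})$. The $W_i$ are uniform on $[0,1]$, and $W_i<S_Z(x)$ implies $Z_i>x$. So on $E(j,\mu)$, at most $j$ indices satisfy $W_i\le p$. With $q=1-j/\mu$ and $w_i=1-q\mathbf 1_{\{W_i\le p\}}$, it follows that

$$\mathbf 1_{E(j,\mu)}\le(\mu/j)^j\prod_{i=1}^nw_i.$$

Write $\xi_i=\xi(Z_i,\delta_i)$. As $\mathbb E\xi_1=0$ and $\mathbb E|\xi_1|^2\le1/n$,

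$$|\mathbb E[w_1\xi_1]|^2=q^2\big|\mathbb E[\xi_1\mathbf 1_{\{W_1\le p\}}]\big|^2\le q^2p/n.$$

Let $\bar w=\mathbb Ew_1=1-pq$. Expanding $|\Xi|^2$ and using independence, we get

$$\begin{aligned}\mathbb E\Big[(1+|\Xi|^2)\prod_iw_i\Big]&=\bar w^n+n\,\mathbb E[w_1|\xi_1|^2]\,\bar w^{n-1}+n(n-1)|\mathbb E[w_1\xi_1]|^2\,\bar w^{n-2}\\&\le(2+\mu q^2)\,\bar w^{n-2}\le e^2(2+\mu q^2)e^{-(\mu-j)}.\end{aligned}$$

Since $\mu q^2\le2I(j,\mu)$, this proves (19).

Next, $\Omega^c\subset\bigcup_{j\ge0}E(j,\mu_j)$ with $\mu_j=(j+sk)/(1-s)$, and

$$I(j,\mu_j)\ge\frac{s^2(j+k)^2}{2(1-s)(j+sk)}\ge\frac{s^2(j+k)}2.$$

We use $(1+I)e^{-I}\le2e^{-I/2}$ and sum a geometric series. This gives the first bound.

For $r\ge4$, we have $\{R>r\}\subset\bigcup_{j\ge1}E(j,rj)$. Here $I(j,rj)=j(r-1-\log r)$, with $r-1-\log r\ge1$. Summing (19) gives $\mathbb Q(R>r)\le\mathcal Cr^2e^{-r}$. This extends to $1\le r\le4$ because $\mathbb Q$ has mass at most 2. The second bound follows from

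$$\int R^2\mathbf 1_{\{R>r\}}d\mathbb Q=r^2\,\mathbb Q(R>r)+\int_r^\infty2u\,\mathbb Q(R>u)\,du.\qquad\square$$

### 4.5. Proof of Proposition 2.1

Fix $t\in S_m$. The trace in the statement equals

$$V'=\mathrm{Tr}\big((\Sigma+\mathrm{Id})^{-1}\Gamma\big)=\mathbb E|M|^2_{(\Sigma+\mathrm{Id})^{-1}}.$$

Lemmas 4.1 and 4.2(a) do not use (8). They give

$$n\|\lambda_m^\star-\lambda\|^2_{S_Z}\le2n\|g\|^2_{S_Z}+\mathcal C\Big(\ell R^2|M|^2_{(\Sigma+\mathrm{Id})^{-1}}+R\int g^2Y+R\|t\|^2+R\ell V'\Big).$$

We apply Lemma 4.3 with $r=1$ and $\Xi=(\Sigma+\mathrm{Id})^{-1/2}M/\sqrt{V'}$, or $\Xi=0$ if $V'=0$. It yields $\mathbb ER\le\mathcal C$ and $\mathbb E[R^2|M|^2_{(\Sigma+\mathrm{Id})^{-1}}]\le\mathcal CV'$.

Let $R^{(i)}$ be the analogue of $R$ for the sample of size $n-1$ obtained by deleting observation $i$. Then $R\le\frac n{n-1}R^{(i)}$, the variable $R^{(i)}$ is independent of $Z_i$, and $\mathbb ER^{(i)}\le\mathcal C$. Therefore $\mathbb E[RY(x)]\le\mathcal Cy(x)$, and $\mathbb E[R\int g^2Y]\le\mathcal Cn\|g\|_{S_Z}^2$. We conclude by taking expectations, then the infimum over $t$. □

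### 4.6. Proof of Theorem 2.2

Below, "$n$ large" means larger than a numerical constant, uniformly in $2\le k\le(\log n)/36$.

**(i) Construction.** Set

$$\rho=\frac{\log n}{36k}\ge1,\qquad K=\sqrt n,\qquad d=\frac{\log(1+1/k)}K,\qquad b=K\sqrt{\rho d},$$

$$p_0=\frac{3\rho k}n=\frac{\log n}{12n},\qquad p_1=\frac{k+1}n.$$

Note that $1/(2k)\le Kd\le1/k$, and thus $\rho K/2\le kb^2\le\rho K$. Let $A=[0,3)$, $I=[1,1+d)$, $J=[2,3)$, and

$$t_0=\mathbf 1_{[0,1)}+b\,\mathbf 1_J,\qquad t_1=\mathbf 1_{[0,1)}+K\mathbf 1_I.$$

Take any orthonormal basis of $S_2=\mathrm{span}(t_0,t_1)$. The elements of $S_2$ are the functions

$$u=\alpha\mathbf 1_{[0,1)}+\beta K\mathbf 1_I+(\alpha-\beta)b\,\mathbf 1_J,\qquad\alpha,\beta\in\mathbb R.$$

Hence $L(2)=\sup_{x,u}u^2(x)/\|u\|^2\le1/d\le2k\sqrt n\le n$ for $n$ large.

Under $\mathbb P_j$, $j=0,1$, the hazard rate equals $t_j$ on $A$ and 1 beyond. The censoring time equals $2+j$ with probability $ep_j$, and 1 otherwise. In both cases $B_2=0$ and $S_Z(x)=e^{-x}$ on $[0,1)$. After time 1 the laws differ:

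- Under $\mathbb P_0$, $S_Z=p_0$ on $[1,2)$ and $S_Z=0$ afterwards.
- Under $\mathbb P_1$, $S_Z$ decreases from $(k+1)/n$ to $k/n$ on $I$, then equals $k/n$ until time 3. In particular $\int_I\lambda S_Z=1/n$.

Under both laws, $\|\lambda_A\|^2_{S_Z}\le1-e^{-1}+K/n\le1$ for $n$ large.

**(ii) Stability.** Under $\mathbb P_1$, $S_Z\ge k/n$ on $A$, so (8) holds. For $n$ large, $k(1+2b^2)\le k+2\rho K\le n/2$. Also $k(1+2\rho)\le np_0$. Hence, under $\mathbb P_0$,

$$k\|u\|^2\le k(1+2b^2)\alpha^2+k(1+2\rho)K^2d\,\beta^2\le n\Big(\frac{\alpha^2}2+p_0K^2d\,\beta^2\Big)\le n\|u\|^2_{S_Z},$$

which is (8).

**(iii) Trace terms.** Let $\kappa(x)=\varphi(x)^\top\Psi_{2,Z}^{-1}\varphi(x)=\sup_uu^2(x)/\|u\|^2_{S_Z}$. Then $V_2=\int\kappa\lambda S_Z$ and $\int\kappa S_Z=2$.

Under $\mathbb P_0$, $\lambda\le1$ wherever $S_Z>0$. So $V_2+1\le3$.

Under $\mathbb P_1$, $\lambda\le1$ outside $I$, and $\|u\|_{S_Z}^2\ge\alpha^2/2+(\alpha-\beta)^2kb^2/n$. The Cauchy–Schwarz inequality gives

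$$\beta^2\le\Big(2+\frac n{kb^2}\Big)\|u\|^2_{S_Z}\le\Big(2+\frac{2K}\rho\Big)\|u\|_{S_Z}^2.$$

So $\kappa\le n(2+2K/\rho)$ on $I$. It follows that $V_2+1\le5+2K/\rho\le3K/\rho$ for $n$ large.

**(iv) Comparison of the two laws.** Let $E=\{\max_iZ_i\le1\}$. On $\{Z_1\le1\}$, the law of $(Z_1,\delta_1)$ under $\mathbb P_j$ has density $e^{-x}$ on $[0,1)\times\{1\}$ and an atom of mass $e^{-1}(1-ep_j)$ at $(1,0)$. Thus, for every nonnegative statistic $F$ and $n$ large,

$$\mathbb E_0[F\mathbf 1_E]\ge(1-ep_0)^n\,\mathbb E_1[F\mathbf 1_E]\ge n^{-1/4}\,\mathbb E_1[F\mathbf 1_E].$$

Moreover, $\mathbb P_1(E)=(1-p_1)^n\ge e^{-k-2}$ for $n$ large.

Given an estimator $\hat\lambda$, let $F_j=\int_I(\hat\lambda-t_j)^2$. Then $F_0+F_1\ge K^2d/2\ge K/(4k)$. Let $r_j$ be the risk of $\hat\lambda$ divided by $(V_2+1)/n$, both computed under $\mathbb P_j$. Under both laws $S_Z\ge k/n$ on $I$, and $\rho\le n^{1/4}$. Therefore

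$$r_1\ge\frac{k\rho}{3K}\,\mathbb E_1[F_1\mathbf 1_E],\qquad r_0\ge\frac k3\,n^{-1/4}\,\mathbb E_1[F_0\mathbf 1_E]\ge\frac{k\rho}{3K}\,\mathbb E_1[F_0\mathbf 1_E].$$

Adding these inequalities gives $r_0+r_1\ge\rho\,e^{-k-2}/12$. Since $\rho=\log n/(36k)$, this proves (11). □

### 4.7. Proof of Corollary 2.1

For $n\ge n_0$ and $2\le k\le(\log n)/36$, Theorems 2.1 and 2.2 give

$$c\,k^{-1}e^{-k}\log n\le\mathfrak C_n(k)\le1+\mathcal C\varepsilon_{n,k}.$$

It only remains to show that $\liminf_n\mathfrak C_n(k)\ge1$ when $k=o(n)$.

Take $A=[0,1)$, $m=1$, $\varphi_0=\mathbf 1_A$ and $C_1=1$. Let $\lambda\equiv\theta\in[1,1+\eta]$, with $0<\eta\le1$. Then $B_1=0$, $V_1=\theta$, and

$$\Psi_{1,Z}=\psi(\theta):=\int_0^1e^{-\theta x}dx\ge e^{-2}.$$

So (8) holds for $n$ large. One observation has likelihood $\theta^{\delta_1}e^{-\theta Z_1}$ and Fisher information $\psi(\theta)/\theta\le\psi(1)$.

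Let $\pi$ be a $C^1$ density on $[1,1+\eta]$, vanishing at both ends, with $I_\pi=\int\pi'^2/\pi<\infty$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk from below by the inverse of the sum of $I_\pi$ and the average Fisher information of the sample. So, for every $x\in A$,

$$\int\mathbb E_\theta\big[(\hat\lambda(x)-\theta)^2\big]\pi(\theta)d\theta\ge\frac1{n\psi(1)+I_\pi}.$$

We integrate over $A$ against $e^{-(1+\eta)x}\le S_Z(x)$, and obtain

$$\mathfrak C_n(k)\ge\frac{n\,\psi(1+\eta)}{(1+\eta)(n\psi(1)+I_\pi)}.$$

Letting $n\to\infty$ and then $\eta\to0$ ends the proof. □
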